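# Order Determination below the Fisher Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the spiked Fisher model, the spikes above the phase transition point of the Fisher matrix are usually regarded as the only identifiable ones. We determine how far this can be improved for Gaussian data with bounded spectra, a fixed number of spikes, and dimension $p$ proportional to the sample sizes $n$ and $T$. The spikes fall into clusters, each with an explicit index $\Theta$. One estimator counts every spike in every cluster with $\Theta>1$, and it overestimates with vanishing probability whatever the noise covariance. A single strong spike can therefore make arbitrarily weak spikes countable. Conversely, suppose that the signals lie in a fixed finite block of the noise covariance and that $\lim p/(n+T)\ne1$. Then no orthogonally invariant estimator that avoids overestimation can exceed the total size of the clusters with $\Theta\ge1$. We also obtain, in closed form, the minimax threshold for counting when the noise eigenvalues lie in $[1/\kappa,1]$.

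## 1 Introduction

Counting signals in noise of unknown covariance is a basic problem in array processing and in the comparison of two populations. We observe independent vectors $x_1,\dots,x_n\sim N_p(0,\Sigma_1)$ and $e_1,\dots,e_T\sim N_p(0,\Sigma_2)$, where
$$\Sigma_1=\Sigma_2+AA^\top \tag{1.1}$$
and $A$ is a $p\times q$ matrix of fixed rank $q$. The spikes are the eigenvalues $\lambda_1\ge\dots\ge\lambda_q>1$ of $\Sigma_1\Sigma_2^{-1}$. Throughout, $p/n\to c$ and $p/T\to y$ with $c,y\in(0,\infty)$. Let $S_1,S_2$ be the sample covariance matrices. When $y<1$, a spike creates an outlier of the Fisher matrix $S_1S_2^{-1}$ exactly when it exceeds
$$U_F=\frac{1+\sqrt{c+y-cy}}{1-y};$$
see Nadakuditi and Silverstein (2010) and Wang and Yao (2017). Zeng and Zhu (2019, Theorem 4.2) count these spikes with their valley-cliff criterion and describe $U_F$ as the optimal bound for identifiability.

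Their argument concerns the Fisher eigenvalues. So does the contiguity theorem of Johnstone and Onatski (2020) for one subcritical spike. These eigenvalues are not sufficient statistics. Gavish, Leeb and Romanov (2022) compare the detection limits with and without whitening by $S_2$, and Li (2025) studies a ridge-regularised Fisher matrix. Both papers analyse particular procedures. Limits for general procedures have been studied in other models: several spikes in white noise (Onatski, Moreira and Hallin, 2014), correlated views (Du, Hu and Lepsveridze, 2026; Yang, Sen and Lu, 2026), and a single matrix with rotationally invariant noise (Chen et al., 2026).

This paper asks what order can be identified in (1.1) from all the data. Assuming bounded spectra, we obtain four results.

First, we divide the spikes into clusters and construct an estimator that counts all clusters whose index $\Theta$ exceeds one. Second, we prove that clusters with $\Theta<1$ can be absorbed into the noise without any orthogonally invariant test reliably noticing. This needs the signals to lie in a fixed finite block of $\Sigma_2$, and $\lim p/(n+T)\neq1$. Third, for $y<1$ we give two models with the same spikes and the same $\Sigma_2$ whose identifiable orders are $q$ and $1$. Thus no threshold on individual spikes describes identifiability. Fourth, we find the exact minimax threshold over noise spectra in $[1/\kappa,1]$. It is finite even when $T<p$.

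Section 2 defines the clusters and the estimator. Section 3 states the lower bound, Section 4 gives the examples and the minimax threshold, and Section 5 discusses limitations. The proofs follow the references as supplementary materials.

## 2 Criterion construction and properties

### 2.1 Motivation

Put $N=n+T$, so that
$$n/N\to\alpha=\frac{y}{c+y},\qquad p/N\to\gamma=\frac{cy}{c+y}.$$
Let $Y=(x_1,\dots,x_n,e_1,\dots,e_T)$ and $G=Y^\top Y/N$. A statistic is *orthogonally invariant* if it is unchanged by $Y\mapsto OY$ for $O\in O(p)$, that is, if it is a function of $G$.

The Fisher eigenvalues depend only on the range of $G$. However, the signal is spread unevenly over the eigenvectors of $G$, and this profile carries information. To describe it, let
$$\bar\Sigma=\Sigma_2+\tfrac nN AA^\top,\qquad B=\sqrt{n/N}\,\bar\Sigma^{-1/2}A,\qquad \beta_N=(I-B^\top B)\delta_0+\sum_\tau B^\top\Pi_\tau B\,\delta_\tau ,$$
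where $\Pi_\tau$ are the spectral projections of $\bar\Sigma$. Then $\beta_N$ is a measure with values in the $q\times q$ positive semidefinite matrices and total mass $I$.

**Assumption 2.1.** The eigenvalues of $\Sigma_2$ and $A^\top A$ stay in a compact subset of $(0,\infty)$. The spectral distribution of $\Sigma_2$ converges weakly to $H$, and $\beta_N$ converges weakly to $\beta$.

Define
$$\phi(w)=w+\gamma\int\frac{tw}{w-t}\,dH(t),\qquad \Gamma(w)=\gamma\int\frac{t^2}{|w-t|^2}\,dH(t).$$
The spectral distribution of $G$ converges to a law $\mu$ with Stieltjes transform $m(z)=-1/w(z)$, where $w(z)$ is the unique solution of $\phi(w)=z$ in $\mathbb C^+$ (Silverstein, 1995). The signal profile is the matrix measure $\nu$ given by
$$\int\frac{d\nu(s)}{s-z}=\int\frac{d\beta(\tau)}{\tau-w(z)},\qquad z\in\mathbb C^+. \tag{2.1}$$

Decompose $\mathbb R^q$ into orthogonal minimal subspaces that are invariant under all values of $\beta$. We call them *clusters*. By (2.1) and analyticity, $\beta$ and $\nu$ have the same invariant subspaces. The matrix $\beta(\{0\})$ has eigenvalues $\lim\{1+\alpha(\lambda_i-1)\}^{-1}$, so a cluster $\mathcal C$ carries $\dim\mathcal C$ of the spikes.

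If the restriction of $\nu$ to $\mathcal C$ has a density $g\in L^2(\mu)$, set
$$\Theta(\mathcal C)=\frac cy\left\|\int (g-I)\otimes(g-I)\,d\mu\right\|,$$
where $\|\cdot\|$ is the operator norm. Otherwise set $\Theta(\mathcal C)=\infty$. Finally, let
$$q^*=\sum_{\mathcal C:\ \Theta(\mathcal C)>1}\dim\mathcal C .$$

### 2.2 The projected Fisher criterion

We use most of the data to choose a small subspace, and count Fisher eigenvalues on that subspace with the rest.

Enumerate all triples $(\mathcal P,\delta,\epsilon)$, where $\mathcal P$ is a self-adjoint polynomial in two noncommuting variables with rational coefficients, and $\delta,\epsilon\in(0,1)$ are rational. For each triple:

1. Hold out $n''=\lceil\delta n\rceil$ and $T''=\lceil\delta T\rceil$ observations. Let $S_j'$ and $S_j''$ be the sample covariances of the remaining and held-out data.
2. Put $k=\lfloor\epsilon p\rfloor$. Let the columns of $W$ be orthonormal eigenvectors of $\mathcal P(S_1',S_2')$ for all eigenvalues strictly above the $(k+1)$-th largest.
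3. Put $\vartheta=(\sqrt k+\log N)/\sqrt{\min(n'',T'')}$. Count the eigenvalues of $(W^\top S_1''W)(W^\top S_2''W)^{-1}$ above $\varrho=\{(1+\vartheta)/(1-\vartheta)\}^2$. The count is zero if $\vartheta\ge1$ or a step is undefined.

Let $\hat q$ be the largest count among the first $N$ triples. It is orthogonally invariant and uses no model parameter.

**Theorem 2.1.**

(a) *For every $\Sigma_2\succ0$ and every $A$, $\ \mathbb P(\hat q>q)\le4Ne^{-(\log N)^2/2}$.*

(b) *Under Assumption 2.1, $\mathbb P(\hat q\ge q^*)\to1$.*

**Remark 2.1.** Thresholds given by the norm of a completely positive map, and directions that become learnable through others, also occur in multi-index models (Troiani et al., 2024). Here the coupling is produced by the unknown noise covariance.

## 3 Optimality of the criterion

An estimator that knew the range of $A$ could count every spike. A lower bound for an individual model must therefore treat its orientation as unknown. We write $\mathbb P^\circ$ for the law of $OY$, where $Y\sim\mathbb P$ and $O$ is an independent Haar matrix in $O(p)$.

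**Assumption 3.1.** In some orthonormal basis, $\Sigma_2=\Omega_2\oplus\Lambda_p$ and $A=(A_0^\top,0)^\top$. The $r\times r$ matrix $\Omega_2$ and the $r\times q$ matrix $A_0$ are fixed.

Write $\Omega_1=\Omega_2+A_0A_0^\top$. The matrices $\Omega_1$ and $\Omega_2$ need not commute. No regularity is imposed on $H$, and $\Lambda_p$ may have outliers. The index now has an explicit form.

**Lemma 3.1.** *Under Assumptions 2.1 and 3.1, restrict $\beta$ to a cluster. Then $\Theta<\infty$ if and only if $\Gamma(\tau)>1$ at every atom $\tau>0$ of $\beta$. In that case $g$ is the continuous function*
$$g(s)=\beta(\{0\})+\sum_{\tau>0}\frac{|w(s)|^2}{|w(s)-\tau|^2}\,\beta(\{\tau\}),\qquad w(s)=w(s+i0). \tag{3.1}$$

The scalar kernel in (3.1) is, up to normalisation, the eigenvector overlap of Ledoit and Péché (2011).

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 3.1 hold and $\gamma\ne1$. Let $\Pi$ project onto the sum of the clusters with $\Theta<1$. Let $\mathbb Q$ be the model*
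$$\Sigma_2'=\Sigma_2+\tfrac nN A\Pi A^\top,\qquad \Sigma_1'=\Sigma_2'+A(I-\Pi)A^\top,$$
*whose order is $q^+=q-\operatorname{rank}\Pi$. Then $\mathbb P^\circ$ is contiguous with respect to $\mathbb Q^\circ$.*

*Consequently, every orthogonally invariant estimator $\tilde q$ with $\mathbb Q(\tilde q>q^+)\to0$ satisfies $\mathbb P(\tilde q>q^+)\to0$. If no cluster has $\Theta=1$, then $q^+=q^*$ and $\mathbb P(\hat q=q^*)\to1$.*

**Remark 3.1.** In this setting, a cluster with $\Theta\ne1$ is counted either in full or not at all. The condition $\gamma\neq1$ is automatic when $y<1$.

## 4 Applications to several models

**One strong spike and many weak ones.** We use the noise covariance from the simulations of Zeng and Zhu (2019).

**Theorem 4.1.** *Let $y<1$.*

(a) *Under Assumption 2.1, a cluster carrying a limiting spike above $U_F$ has $\Theta>1$.*

(b) *Let $\Sigma_2$ have eigenvalues $1$ and $2$, each with multiplicity $p/2$. Fix $\lambda_1>\dots>\lambda_q>1$ with $\lambda_1>U_F$, and let $u=q^{-1/2}(1,\dots,1)^\top$. In Assumption 3.1, take*
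$$\Omega_1=\Omega_2^{1/2}\operatorname{diag}(\lambda_1,\dots,\lambda_q)\,\Omega_2^{1/2}.$$
*If $\Omega_2=I_q+uu^\top$, then $q^*=q$. If $\Omega_2=I_q$ and $\lambda_2$ is sufficiently close to $1$, then $q^*=q^+=1$.*

**Remark 4.1.** The Fisher eigenvalues have the same law in these two models. In the first, $\hat q$ is consistent for $q$ even when $q-1$ spikes lie far below the white-noise threshold $1+\sqrt c$.

**Noise with bounded condition number.** Fix $\kappa\ge1$, $L\ge1$ and $1<\lambda\le\bar\lambda<\infty$. Let $\mathcal M$ consist of all models (1.1) with
$$\kappa^{-1}I\preceq\Sigma_2\preceq I,\qquad 0\le q\le L,\qquad \lambda_1,\dots,\lambda_q\in[\lambda,\bar\lambda].$$
Define
$$U_\kappa=\max_{1\le t\le\kappa}\Big\{t+\sqrt{ct^2-(c/y)(t-1)^2}\Big\},$$
where the maximum is over those $t$ for which the root is real. The next result needs neither Assumption 3.1 nor invariance.

**Theorem 4.2.** *Let $c,y\in(0,\infty)$. If $\lambda>U_\kappa$, then $\sup_{\mathcal M}\mathbb P(\hat q\ne q)\to0$. If $\lambda<U_\kappa$, then*
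$$\liminf_{N\to\infty}\ \inf_{\tilde q}\ \sup_{\mathcal M}\mathbb P(\tilde q\ne q)>0,$$
*where the infimum is over all estimators.*

**Remark 4.2.** The same estimator attains $U_\kappa$ for every $\kappa$. The expression in braces is concave in $t$. For $y\ge1$ it is increasing. For $y<1$ its maximum is $U_F$, attained at $\kappa^*=(yU_F^2+c)/(yU_F+c)$. Thus the Fisher threshold is minimax exactly when $\kappa\ge\kappa^*$.

The table gives some values. Its first two rows use the ratios of Models 7 and 8 of Zeng and Zhu, whose noise has condition number $2$.

| $(c,y)$ | $U_1$ | $U_{1.5}$ | $U_2$ | $U_F$ |
|---|---|---|---|---|
| $(0.2,\,0.5)$ | 1.45 | 2.09 | 2.63 | 3.55 |
| $(0.5,\,0.2)$ | 1.71 | 2.21 | 2.22 | 2.22 |
| $(0.5,\,2)$ | 1.71 | 2.53 | 3.32 | undefined |

## 5 Concluding remarks

The identifiable order depends on how the signal subspace sits relative to the noise covariance, as well as on the spikes. Our results assume Gaussian data, bounded spikes, and the same noise scale in both samples. The boundary cases $\Theta=1$ and $\lambda=U_\kappa$ are not settled, nor is Theorem 3.1 without Assumption 3.1 or at $\gamma=1$. The estimator shows that the bounds are attainable. We make no claim about its finite-sample performance.

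---

## Supplementary Materials

Positive constants $C,c_0$ may change from line to line. "W.h.p." means with probability tending to one.

### Preliminaries

Write $Y=AX+\Sigma_2^{1/2}Z_0$, with $Z_0$ standard Gaussian and independent of $X$. Under $\mathbb P$, the first $n$ columns of $X$ are independent $N(0,I_q)$ and the last $T$ vanish. In the *pooled model* $\bar{\mathbb P}$, all $N$ columns are independent $N(0,\frac nNI_q)$.

Put $X_0=\sqrt{N/n}\,X$. Under $\bar{\mathbb P}$, Gaussian regression gives
$$Y=\bar\Sigma^{1/2}Z,\qquad X_0=B^\top Z+(I-B^\top B)^{1/2}Z', \tag{S.1}$$
with $Z,Z'$ independent and standard Gaussian. Let
$$m_N(z)=N^{-1}\operatorname{tr}(G-z)^{-1},\qquad M_N(z)=N^{-1}X_0(G-z)^{-1}X_0^\top .$$
For fixed $z\in\mathbb C^+$, the bilinear forms of $-z(YY^\top/N-z)^{-1}-(I+m(z)\bar\Sigma)^{-1}$ in bounded deterministic vectors tend to zero (Rubio and Mestre, 2011). By (S.1), $M_N(z)$ therefore converges to (2.1). Since $\|G\|\le C$ w.h.p., every polynomial $f$ satisfies
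$$N^{-1}X_0f(G)X_0^\top\to\int f\,d\nu\quad\text{in }\bar{\mathbb P}\text{-probability}. \tag{S.2}$$

Let $\mathcal D=\{w:\operatorname{Im}w\ge0,\ \Gamma(w)\le1\}$. This set is closed by Fatou's lemma. On it, $\phi(w)-w$ is bounded, and it is continuous by uniform integrability.

As in Biane (1997), $\phi$ is injective on $\mathcal D$. Indeed, $\phi(w)=\phi(w')$ with $w\neq w'$ gives $\gamma\int t^2(w-t)^{-1}(w'-t)^{-1}dH=1$. Hence
$$\gamma\int t^2\Big|\frac1{w-t}-\frac1{\overline{w'}-t}\Big|^2dH\le0,$$
so $w=\overline{w'}$, which is impossible for distinct points of $\mathcal D$.

Since $\operatorname{Im}\phi(w)=(1-\Gamma(w))\operatorname{Im}w$, the function $w(z)$ extends continuously to $\mathbb R$ as the inverse of $\phi|_{\mathcal D}$. We have $w(s)\ne0$ for $s\ne0$. If $\gamma<1$, then $w(0)=0$ and $\mu(\{0\})=1-\gamma$. This is the only possible atom of $\mu$.

### Proof of Theorem 2.1

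(a) The singular values of an $l\times k$ standard Gaussian matrix with $k\le l$ lie within $\sqrt k+t$ of $\sqrt l$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek, 2001). Fix a triple with $\vartheta<1$ and condition on $W$. Except with probability $4e^{-(\log N)^2/2}$,
$$(1-\vartheta)^2W^\top\Sigma_jW\preceq W^\top S_j''W\preceq(1+\vartheta)^2W^\top\Sigma_jW,\qquad j=1,2.$$
Each projected Fisher eigenvalue is then within a factor $\varrho$ of its population value. At most $q$ population values exceed one. A union bound proves (a).

(b) It suffices to find one fixed triple whose count is at least $q^*$ w.h.p.

*Step 1: choice of $\delta$.* Let $f_0=1,f_1,\dots$ be the orthonormal polynomials of $\mu$. Put
$$\Psi_i=\sqrt{c/y}\int f_i\,d\nu,\qquad \Phi(M)=\sum_{i=1}^K\Psi_iM\Psi_i .$$
On each cluster, $\|\Phi\|=\|\sum_{i=1}^K\Psi_i\otimes\Psi_i\|\to\Theta$ as $K\to\infty$. This is Parseval's identity if there is an $L^2$ density. Otherwise $\sum_i\|\Psi_i\|_F^2=\infty$, and it follows by testing on $I$.

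Choose $K$ so that, on every cluster with $\Theta>1$, we have $\|\Phi\|>1$ and $\Psi_1,\dots,\Psi_K$ have no nontrivial common invariant subspace. Both conditions are open. Holding out a fraction $\delta$ replaces $\gamma$ by $\gamma/(1-\delta)$ and preserves $H$, $\beta$ and $c/y$. The moments of $\mu$ and $\nu$ are continuous in $\gamma$. We may thus fix a rational $\delta$ for which both conditions persist. From now on, the data and their limits refer to the training part.

A positive map has a positive semidefinite eigenmatrix for its spectral radius (Evans and Høegh-Krohn, 1978). On each cluster above, the kernel of this eigenmatrix is invariant under the $\Psi_i$, so the eigenmatrix is positive definite. Hence, for some $\rho>1$ and all $\ell$,
$$\Phi^\ell(I)\succeq c_0\rho^\ell\,\Pi^*, \tag{S.3}$$
where $\Pi^*$ projects onto the sum of these clusters.

*Step 2: action on the signal.* Replacing $X$ by $\sqrt n\hat X$, where $\hat X=(XX^\top)^{-1/2}X$, changes $Y/\sqrt N$ by $o_P(1)$ in norm. After rotating the first sample, we may take $\hat X=(I_q,0)$. The same reduction, with a rotation of all columns, applies to $\bar{\mathbb P}$. Thus (S.2) gives $\hat Xf(G)\hat X^\top\to\int f\,d\nu$ under $\mathbb P$.

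Let $D=\operatorname{diag}(\sqrt{T/n}\,I_n,-\sqrt{n/T}\,I_T)$, so that $\operatorname{tr}D=0$ and $\operatorname{tr}D^2=N$. For $\mathbf i\in\{1,\dots,K\}^\ell$, put
$$P_{\mathbf i}=f_{i_1}(G)D\cdots f_{i_\ell}(G)D,\qquad \Psi_{\mathbf i}=\Psi_{i_1}\cdots\Psi_{i_\ell}.$$
We claim that, for bounded deterministic $u\in\mathbb R^p$,
$$\hat XP_{\mathbf i}Y^\top u/\sqrt N=\sqrt\alpha\,\Psi_{\mathbf i}A^\top u+o_P(1). \tag{S.4}$$
This is a form of conditional freeness (compare Cébron, Dahlqvist and Gabriel, 2022).

The law of $Y$ is invariant under right multiplication by $I_q\oplus O$ for orthogonal $O$. We may therefore condition on $Y$ and write $D=\sqrt{T/n}\,\hat X^\top\hat X+D_\perp$, with $D_\perp$ conjugated by a Haar matrix $O$. Expand each $D$. The term without $D_\perp$ gives the right side of (S.4).

Every other term contains a factor $v_1^\top D_\perp f_{j_1}(G)D_\perp\cdots D_\perp v_2$, with bounded $v_1,v_2$ independent of $O$. This factor is the normalised trace of the word multiplied by $Nv_2v_1^\top$. The Weingarten expansion (Collins and Śniady, 2006) gives its mean as the value prescribed by freeness plus $O(1/N)$. The expansion needs only bounded normalised traces, which holds because $Nv_2v_1^\top$ occurs once. The free value tends to zero, since $D_\perp$ and the $f_j(G)$ are asymptotically centred. The factor is $O(1)$-Lipschitz in $O$, so its variance is $O(1/N)$. This proves (S.4).

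*Step 3: the bulk.* By the same invariance, $(G,D)$ converges in moments to a free pair. For that pair, Haagerup's inequality for free products (Ricard and Xu, 2006) gives
$$\Big\|\sum_{\mathbf i}a_{\mathbf i}P_{\mathbf i}\Big\|\le C\ell\Big(\sum_{\mathbf i}a_{\mathbf i}^2\Big)^{1/2}, \tag{S.5}$$
with $C$ independent of $\ell$. To recall the reason, split each centred letter into creation, preservation and annihilation operators. Only $4\ell+1$ patterns survive: creations, at most one preservation, and then annihilations. Distinct creation words of equal length have orthogonal ranges, so each pattern contributes at most $C(\sum a_{\mathbf i}^2)^{1/2}$.

Take an orthonormal basis $a^{(j)}$ of the span of the $q^2$ vectors formed by the entries of $(\Psi_{\mathbf i})_{\mathbf i}$. Define
$$P^{(j)}=\sum_{\mathbf i}a^{(j)}_{\mathbf i}P_{\mathbf i},\qquad \mathcal P=N^{-1}\sum_jYP^{(j)\top}P^{(j)}Y^\top .$$
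Each $YD^lY^\top/N$ is a linear combination of $S_1'$ and $S_2'$. So $\mathcal P$ is a polynomial in these matrices with convergent coefficients. Replace the coefficients by fixed rationals, keeping $\mathcal P$ self-adjoint and changing it by at most one in norm w.h.p. By (S.5), all but $o_P(N)$ of its eigenvalues are at most $C\ell^2$. Thus, for every fixed $\epsilon$, w.h.p.
$$\mathcal P\preceq C\ell^2I+C_\ell WW^\top, \tag{S.6}$$
with constants independent of $\epsilon$.

*Step 4: counting.* For a unit vector $v$ in the range of $\Pi^*$, put $u=A(A^\top A)^{-1}v$. By (S.4), the choice of the $a^{(j)}$, and (S.3), w.h.p. and uniformly in $v$,
$$u^\top\mathcal Pu\ge\alpha\sum_{\mathbf i}|\Psi_{\mathbf i}v|^2-C=\alpha\, v^\top\Phi^\ell(I)v-C\ge c_0\rho^\ell-C .$$
Fix $\ell$ large. Comparison with (S.6) shows that $W^\top A$ has $q^*$ singular values bounded below, independently of $\epsilon$. Hence $q^*$ projected population Fisher eigenvalues exceed $1+c_0$. Choose $\epsilon$ so that $\lim\varrho^2<1+c_0$. By the proof of (a), all of them are counted. ∎

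### Proof of Lemma 3.1

Let $\nu_\tau$ be the probability measure with Stieltjes transform $1/(\tau-w(z))$. Then
$$\operatorname{Im}\frac1{\tau-w(z)}=\frac{|w(z)|^2}{|w(z)-\tau|^2}\operatorname{Im}m(z).$$
If $\Gamma(\tau)>1$, then $\tau\notin\mathcal D$, so the ratio is bounded and continuous up to $\mathbb R$. Stieltjes inversion gives (3.1).

Suppose that $\tau>0$ and $\Gamma(\tau)\le1$. For small $\epsilon>0$,
$$1-\Gamma(\tau+i\epsilon)\ge\Gamma(\tau)-\Gamma(\tau+i\epsilon)\ge c_0\epsilon^2 .$$
Put $z_\epsilon=\phi(\tau+i\epsilon)\in\mathbb C^+$ and $f_\epsilon(s)=\epsilon/(s-z_\epsilon)$. Then
$$\int f_\epsilon\,d\nu_\tau=i,\qquad \int|f_\epsilon|^2d\mu=\frac{\epsilon^2}{|\tau+i\epsilon|^2\{1-\Gamma(\tau+i\epsilon)\}}\le C .$$
Also $f_\epsilon\to0$ except at $\phi(\tau)$, which by injectivity is not an atom of $\mu$. So $f_\epsilon\to0$ weakly in $L^2(\mu)$, and $\nu_\tau$ has no $L^2$ density. If $\tau$ is an atom of $\beta$, then $\operatorname{tr}\nu\ge c_0\nu_\tau$, and hence $\Theta=\infty$. ∎

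### Proof of Theorem 3.1

It suffices to prove contiguity of the laws of the maximal invariant $G$.

Let $\bar\Omega=\Omega_2+\alpha A_0A_0^\top$. Each cluster $\mathcal C$ is invariant under all $A_0^\top\bar\Omega^jA_0$. Therefore the spaces
$$\mathcal V_{\mathcal C}=\operatorname{span}\{\bar\Omega^jA_0v:\ j\ge0,\ v\in\mathcal C\}$$
are mutually orthogonal and invariant under $\Omega_1$ and $\Omega_2$.

By transitivity, we can absorb one cluster at a time. The coordinates in $\mathbb R^r\ominus\mathcal V_{\mathcal C}$ add an independent summand to $G$, with the same law before and after that step, so we may delete them. We are left with one cluster having $\Theta<1$, and must compare $\mathbb P$ with $\bar{\mathbb P}$. Every eigenvalue of $\bar\Omega$ is now an atom of $\beta$. By Lemma 3.1, it lies outside $\mathcal D$.

Write $G=V\operatorname{diag}(s_1,\dots,s_N)V^\top$, with the $s_i$ decreasing and $V$ uniform among the possible eigenbases. Let $\xi=V^\top X_0^\top$, with rows $\xi_i^\top$. The plan is to show that rotating $\xi$ within short blocks of indices costs bounded relative entropy, and that after this rotation a second moment is bounded. Lemmas S.1–S.3 are stated under $\bar{\mathbb P}$.

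The first lemma is a weak local law. Sharper laws are known under regularity conditions on $H$ (Knowles and Yin, 2017), which we avoid.

**Lemma S.1.** *Fix $0<a_1<a_2$ and $\theta\in(0,1/2)$, and let $\eta=N^{\theta-1}$. W.h.p., uniformly in $z=s+i\eta$ with $s\in[a_1,a_2]$, we have $m_N(z)=m(s)+o(1)$ and*
$$\operatorname{Im}M_N(z)=\{g(s)+o(1)\}\operatorname{Im}m_N(z)+O(N^{-\theta/2}\log N).$$

*Proof.* Write $G=N^{-1}\sum_jt_jZ_jZ_j^\top$, where the $t_j$ are the eigenvalues of $\bar\Sigma$ and the $Z_j$ are independent standard Gaussian vectors. Let $Q_j=N^{-1}Z_j^\top(G-t_jZ_jZ_j^\top/N-z)^{-1}Z_j$. The Hanson–Wright inequality, interlacing and a polynomial net give, w.h.p.,
$$|Q_j-m_N|\le C\log N\Big\{\sqrt{\frac{\operatorname{Im}m_N}{N\operatorname{Im}z}}+\frac1{N\operatorname{Im}z}\Big\}$$
for all $j$ and all $z\in[a_1,a_2]+i[\eta,1]$.

Let $\eta_*$ be the least $\eta'\ge\eta$ with $N\eta'\operatorname{Im}m_N(s+i\eta')\ge N^{\theta/2}$. Since $\|G\|\le C$, we have $\eta_*\to0$. Since $|m_N'|\le\operatorname{Im}m_N/\operatorname{Im}z$, the value of $m_N$ changes by at most $N^{-\theta/2}$ between the heights $\eta$ and $\eta_*$.

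At $z=s+i\eta_*$ we have $|Q_j-m_N|\le o(1)\operatorname{Im}m_N$, and so $|1+t_jQ_j|\ge|1+t_jm_N|/2$. Put $w_N=-1/m_N$ and $\Gamma_N=N^{-1}\sum_jt_j^2/|w_N-t_j|^2$. The identity $1+zm_N=N^{-1}\sum_jt_jQ_j/(1+t_jQ_j)$ becomes
$$z=w_N+\frac1N\sum_j\frac{t_jw_N}{w_N-t_j}+o(1)(1+\Gamma_N)\operatorname{Im}w_N .$$
Taking imaginary parts gives $\Gamma_N\le1+o(1)$, and then $w_N$ is bounded. By Fatou's lemma and uniform integrability, every limit point $(s,w)$ of $(z,w_N)$ satisfies $w\in\mathcal D$ and $\phi(w)=s$. Injectivity gives $w=w(s)\neq0$. This proves the first claim.

Stack the rows of $Z$ in the finite block, in an eigenbasis of $\bar\Sigma$, and the rows of $Z'$ into a matrix $\tilde Z$. Then $G=G_0+\tilde Z^\top\mathcal T\tilde Z/N$. Here $G_0$ is independent of $\tilde Z$, and $\mathcal T$ is diagonal and vanishes on the rows of $Z'$. By Hanson–Wright,
$$Q:=N^{-1}\tilde Z(G_0-z)^{-1}\tilde Z^\top=m_NI+O(N^{-\theta/2}\log N).$$
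The resolvent identity gives $N^{-1}\tilde Z(G-z)^{-1}\tilde Z^\top=(I+Q\mathcal T)^{-1}Q$. The matrix $(I+m_N\mathcal T)^{-1}$ is bounded, because the eigenvalues of $\bar\Omega$ lie outside $\mathcal D$. Take imaginary parts and use (S.1) and (3.1). ∎

**Lemma S.2.** *Partition $\{1,\dots,N\}$ into intervals depending only on $\mathbf s=(s_i)$. Suppose that each interval has at most $k$ elements, that $s_i$ varies by at most $\delta$ on it, and that it does not contain both zero and positive eigenvalues. Let $\mathcal O$ be the corresponding group of block-diagonal orthogonal matrices. Given $\mathbf s$, there is a random matrix $\tilde\xi$ with $\mathcal O$-invariant law such that $\mathrm{KL}(\xi\,\|\,\tilde\xi)\le CNk\delta$.*

*Proof.* Let $U=(u_i)$ be the left singular vectors of $Y$. Given $\mathbf s$, its density on the Stiefel manifold is
$$\pi(U)\propto\exp\Big(-\frac N2\sum_is_i\,u_i^\top\bar\Sigma^{-1}u_i\Big).$$
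By (S.1),
$$\xi_i=\sqrt{Ns_i}\,B^\top\bar\Sigma^{-1/2}u_i+(I-B^\top B)^{1/2}\zeta_i,$$
with independent standard Gaussian $\zeta_i$. The first term is absent when $s_i=0$. Define $\tilde\xi$ by rotating the columns of $U$ with a Haar element of $\mathcal O$ and replacing each $s_i$ by the largest value in its interval. Its law is $\mathcal O$-invariant.

Put $d_i=\mathbb E(u_i^\top\bar\Sigma^{-1}u_i\mid\mathbf s)$. For any fixed orthogonal $O$, the quantity $\mathbb E\log\{\pi(U)/\pi(UO)\}$ is a relative entropy, hence nonnegative. For a transposition, this says $(s_i-s_j)(d_j-d_i)\ge0$. So $d_i$ is monotone, and its oscillations over the intervals sum to at most $\|\bar\Sigma^{-1}\|$.

Let $\bar d_I$ be the mean of $d_i$ over the interval $I$. By convexity, the rotation costs relative entropy at most
$$\frac N2\sum_I\sum_{i\in I}s_i(\bar d_I-d_i)\le\frac N2k\delta\|\bar\Sigma^{-1}\| .$$
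Changing the $s_i$ shifts the Gaussian mean by a matrix of squared Frobenius norm at most $N\delta\|B^\top\bar\Sigma^{-1/2}\|_F^2$. Since $I-B^\top B\succeq c_0I$, the chain rule completes the proof. ∎

We will combine this lemma with the entropy inequality
$$P_1(\mathcal A)\le\frac{\mathrm{KL}(P_1\|P_2)+\log2}{\log\{1/P_2(\mathcal A)\}} . \tag{S.7}$$
For an index set $I$, write $g_I=|I|^{-1}\sum_{i\in I}\xi_i\xi_i^\top$.

**Lemma S.3.** *For each fixed $k\ge2$, there is a partition as in Lemma S.2, with $\delta=k^2/N$, into blocks $I$ of size $k$ and a set $\mathcal S$ of singletons, such that w.h.p.*
$$\Big\|\frac{\xi^\top\xi}N-I\Big\|+\frac1N\sum_{i\in\mathcal S}(|\xi_i|^2+|\xi_i|^4)+\Big\|\frac kN\sum_Ig_I\otimes g_I-\int g\otimes g\,d\mu\Big\|\le\frac Ck . \tag{S.8}$$
*The constant $C$ does not depend on $k$.*

*Proof.* The first term tends to zero, since $\xi^\top\xi=X_0X_0^\top$. Because $\gamma\neq1$, the positive eigenvalues lie w.h.p. in a fixed interval $(a_1,a_2)$ with $a_1>0$. Off this event, use only singletons. For zero eigenvalues, the $\xi_i$ are independent $N(0,g(0)+o(1))$. Together with Lemma S.1 for $\theta=0.005$, this gives $\max_i|\xi_i|^2\le CN^{0.005}$.

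Divide the indices into consecutive groups $J$ of size $K\sim N^{0.15}$, with $k$ dividing $K$. Cut $[a_1,a_2]$ into corresponding intervals at the midpoints between groups. Call a full group *regular* if all its eigenvalues are zero, or if all are positive and its interval has length at most $N^{-0.83}$. The other groups contain $O(N^{0.98})$ indices. We put these in $\mathcal S$, where they contribute $o(1)$ to (S.8).

Apply Lemma S.1 with $\eta=N^{-0.9}$. The measures with transforms $m_N$ and $\operatorname{tr}M_N$ give mass $O(\eta)$ to each subinterval of $[a_1,a_2]$ of length $\eta$. Poisson smoothing at height $\eta$ therefore moves mass $O(\eta\log N)$ across any cut. Integrating the lemma over the interval of a regular group gives, uniformly for $i\in J$,
$$g_J=g(s_i)+o(1)+\frac NK\,O(\eta\log N+N^{-0.04}N^{-0.83})=g(s_i)+o(1). \tag{S.9}$$
Gaussian concentration gives the same conclusion for groups of zero eigenvalues.

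Split each regular group into blocks of size $k$. Move to $\mathcal S$ every block on which $s_i$ varies by more than $k^2/N$. This adds at most $CN/k$ indices.

Suppose now that each regular group is given an independent Haar rotation. This preserves $g_J$. For a block $I\subset J$, the variable $v^\top g_Iv$ is $(K/k)v^\top g_Jv$ times a $\mathrm{Beta}(k/2,(K-k)/2)$ variable. Hence, on (S.9),
$$\mathbb E\,g_I\otimes g_I=g_J\otimes g_J+O(1/k),\qquad \mathbb E|\xi_i|^4\le C .$$
Also $N^{-1}\sum_ig(s_i)\otimes g(s_i)\to\int g\otimes g\,d\mu$. So the means of the sums in (S.8), taken over regular groups, satisfy the required bounds.

Each group contributes $O(K^2/N)$ to these sums. By Hoeffding's inequality, a deviation of $1/k$ has probability at most $C\exp(-c_kN/K^3)$, where $N/K^3\sim N^{0.55}$. Lemma S.2, applied to the regular groups, compares $\xi$ with a law invariant under these rotations at entropy cost $O(NKN^{-0.83})=O(N^{0.32})$. Apply (S.7) to the event that (S.9) holds with error at most $1/k$ and such a deviation occurs. Its probability under $\bar{\mathbb P}$ tends to zero. ∎

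**Lemma S.4.** *Fix $k$ sufficiently large. Let $\xi$ satisfy (S.8), let $F=\xi(\xi^\top\xi)^{-1/2}$, and let $R=F^\top OF$ with $O$ Haar in $\mathcal O$. Then $\mathbb E\det(I-R^\top R)^{-T/2}\le C$ for all large $N$.*

*Proof.* Put $\omega=\|\int g\otimes g\,d\mu\|$. Since $\int g\,d\mu=I$ and $c/y=(1-\alpha)/\alpha$,
$$(1-\alpha)\omega\le1-\alpha+\alpha\Theta<1.$$
Fix $\epsilon>0$ with $(1+\epsilon)^3(1-\alpha)\omega<1$. Write $\iota(R)=-\frac12\log\det(I-R^\top R)$. Choose $\delta_0>0$ so that $\iota(R)\le(1+\epsilon)\|R\|_F^2/2$ whenever $\|R\|\le\delta_0$.

Let $F_i^\top$ be the rows of $F$, and let $h_I=\sum_{i\in I}F_iF_i^\top$. Then
$$R=\sum_Ih_I^{1/2}r_Ih_I^{1/2}+\sum_{i\in\mathcal S}\pm F_iF_i^\top,$$
where the signs and the $r_I$ are independent, and each $r_I$ is a $q\times q$ corner of a Haar matrix in $O(k)$. By (S.8),
$$\Big\|\sum_Ih_I\otimes h_I\Big\|\le\frac kN\Big(\omega+\frac Ck\Big),\qquad \sum_{\mathcal S}|F_i|^2\le\frac Ck,\qquad \sum_{\mathcal S}|F_i|^4\le\frac C{kN}.$$

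*Small overlaps.* Let $\Xi$ be a standard Gaussian $k\times q$ matrix. Its polar factor is uniform and independent of $(\Xi^\top\Xi)^{1/2}$, whose mean is $\sqrt{k'}I$ with $k'/k\to1$. Jensen's inequality gives $\mathbb Ee^{\langle M,r_I\rangle}\le e^{\|M\|_F^2/(2k')}$. For large $k$, it follows that
$$\mathbb Ee^{\langle M,R\rangle}\le\exp\{(1+\epsilon)\omega\|M\|_F^2/(2N)\}.$$
Average over $M$ with independent $N(0,(1+\epsilon)T)$ entries. This yields $\mathbb Ee^{(1+\epsilon)T\|R\|_F^2/2}\le C$, which controls the event $\|R\|\le\delta_0$.

*Large overlaps.* Delete the rows in $\mathcal S$ and orthonormalise again. Denote the resulting matrices by $h_I'$ and $R'=\sum_Ih_I'^{1/2}r_I'h_I'^{1/2}$. The Gram determinant of $(F,OF)$ is $\det(I-R^\top R)$, and it cannot increase when rows are deleted. Hence $\iota(R)\le\iota(R')+C/k$.

The linear map $(r_I')\mapsto R'$ satisfies $\|R'\|\le\max_I\|r_I'\|$, because $\sum_Ih_I'=I$. Its squared norm between Frobenius spaces is $\|\sum_Ih_I'\otimes h_I'\|\le(1+\epsilon)k\omega/N$.

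For a matrix with singular values $\sigma_j$, the squared Frobenius distance to the ball $\{\|\cdot\|\le t\}$ is $\sum_j(\sigma_j-t)_+^2$. The two norm bounds therefore give, for every $t\ge0$,
$$\sum_j(\sigma_j(R')-t)_+^2\le\frac{(1+\epsilon)k\omega}N\sum_I\sum_j(\sigma_j(r_I')-t)_+^2 .$$
For scalars, $\iota(\sigma)=\frac12\sigma^2+\frac12\int_0^1\iota'''(t)(\sigma-t)_+^2\,dt$, with $\iota'''\ge0$. Integrating and using the choice of $\epsilon$, we obtain
$$(1+\epsilon)T\,\iota(R')\le\frac k{1+\epsilon}\sum_I\iota(r_I').$$

The density of $r_I'$ is proportional to $e^{-(k-2q-1)\iota(r)}$ on $\|r\|<1$. By Laplace's method, $\mathbb Ee^{k\iota(r_I')/(1+\epsilon)}$ stays bounded as $k\to\infty$. There are at most $N/k$ blocks, so $\mathbb Ee^{(1+\epsilon)T\iota(R)}\le e^{CN/k}$. Consequently,
$$\mathbb E\big[e^{T\iota(R)};\ \|R\|>\delta_0\big]\le\exp(CN/k-\epsilon T\delta_0^2/2),$$
which tends to zero when $k$ is large. ∎

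*Completion of the proof.* The conditional law of $Y$ given $X$ is the same under $\mathbb P$ and $\bar{\mathbb P}$, and it is equivariant under right rotations. This has two consequences.

First, given $X$, the law of $(\mathbf s,\xi)$ depends only on $XX^\top$. That matrix has the Wishart law $W_q(n,I)$ under $\mathbb P$ and $W_q(N,\frac nNI)$ under $\bar{\mathbb P}$. After centring at $nI$ and scaling by $\sqrt n$, both converge in total variation to nondegenerate Gaussian laws. So the two laws of $(\mathbf s,\xi)$ are mutually contiguous.

Second, given $(\mathbf s,\xi)$, the matrix $V$ is Haar under $\bar{\mathbb P}$. Under $\mathbb P$, it has the uniform law $\mathcal K_\xi$ on orthogonal matrices whose last $T$ rows are orthogonal to the columns of $\xi$.

Let $\mathbb P'$ draw $(\mathbf s,\xi)$ from $\bar{\mathbb P}$ and then $V$ from $\mathcal K_\xi$. Then $\mathbb P$ is contiguous with respect to $\mathbb P'$. Define $\tilde{\mathbb P}$ in the same way, with $\tilde\xi$ from Lemma S.2 for the partition of Lemma S.3. Then $\mathrm{KL}(\mathbb P'\|\tilde{\mathbb P})\le Ck^3$.

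To generate $V$, take $T$ independent $N(0,I-tFF^\top)$ vectors and choose uniform bases of their span and its complement. At $t=0$ this gives Haar measure, and at $t=1$ it gives $\mathcal K_\xi$. Average over $F\mapsto OF$ with $O\in\mathcal O$. For $t<1$, the likelihood ratio of these vectors against $t=0$ has second moment $\mathbb E\det(I-t^2R^\top R)^{-T/2}$, by the Gaussian integral used in Perry et al. (2018). By Lemma S.4, lower semicontinuity of $\chi^2$ as $t\uparrow1$, and data processing,
$$\chi^2\big(\mathbb E_O\mathcal K_{O\xi}\,\|\,\mathrm{Haar}\big)\le C$$
on the $\mathcal O$-invariant event $\mathcal G$ defined by (S.8).

Let $\mathcal A_N$ be events determined by $G$ with $\bar{\mathbb P}(\mathcal A_N)\to0$. By Cauchy–Schwarz, $\tilde{\mathbb P}(\mathcal A_N\cap\mathcal G)\le C\,\bar{\mathbb P}(\mathcal A_N)^{1/2}\to0$. Inequality (S.7) and Lemma S.3 give $\mathbb P'(\mathcal A_N)\to0$, and hence $\mathbb P(\mathcal A_N)\to0$. This proves contiguity. The assertion about $\hat q$ follows from Theorem 2.1(a) under $\mathbb Q$ and Theorem 2.1(b) under $\mathbb P$. ∎

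### Proof of Theorem 4.1

For a unit vector $v$ in a cluster, write $\nu_v=v^\top\nu v$, $\beta_v=v^\top\beta v$ and $b=\beta_v((0,\infty))$. Testing the operator norm on $v\otimes v$ gives
$$\Theta\ge(c/y)\,\chi^2(\nu_v\|\mu). \tag{S.10}$$
If $\gamma<1$, then (2.1) gives $\nu_v(\{0\})=(1-b)(1-\gamma)$. The partition into $\{0\}$ and its complement therefore gives
$$\Theta\ge\frac cy\,b^2\,\frac{1-\gamma}\gamma. \tag{S.11}$$

(a) For a spike $\lambda$, take $v$ to be the corresponding eigenvector of $\beta(\{0\})$. Then $b=\alpha(\lambda-1)/\{1+\alpha(\lambda-1)\}$. The right side of (S.11) exceeds one exactly when $b>y/\sqrt{c+y-cy}$, which is equivalent to $\lambda>U_F$.

(b) In the first model, a subspace invariant under $\Omega_1$ and $\Omega_2$ is invariant under $\operatorname{diag}(\lambda_i)$, so it is a coordinate subspace. Invariance under $uu^\top$ forces it to be $\{0\}$ or $\mathbb R^q$. Since each $\mathcal V_{\mathcal C}$ is such a subspace, there is only one cluster, and (a) applies.

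In the second model, each coordinate axis is a cluster. The first has $\Theta>1$ by (a). Since $\Gamma(1)=\infty$ and $\mathcal D$ is closed, the kernel in (3.1) is uniformly bounded for $\tau$ near $1$. The other clusters thus have $\Theta=O((\lambda_2-1)^2)$. ∎

### Proof of Theorem 4.2

Put
$$\mathcal E(d)=\frac{(\lambda d-1)^2}c+\frac{(d-1)^2}y .$$
By definition, $U_\kappa$ is the largest ratio $d_1/d$ over the ellipse $(d_1-1)^2/c+(d-1)^2/y\le1$, subject to $d\in[1/\kappa,1]$. If $\lambda>U_\kappa$, then $\mathcal E>1$ on $[1/\kappa,1]$. If $\lambda<U_\kappa$, the segment from $(1,1)$ to the maximiser supplies a $d\in[1/\kappa,1]$ with $\mathcal E(d)<1$.

*Lower bound.* Take such a $d$, and put $h_1=\lambda d-1$ and $h_2=d-1$. Compare $\Sigma_1=\Sigma_2=I$ with $\Sigma_j=I+h_jvv^\top$, where $v$ is uniform on the sphere. These models belong to $\mathcal M$ and have orders $0$ and $1$. It suffices to show that the likelihood ratio $\int\mathcal L_{v'}\,dv'$ is tight under the alternative, since this implies contiguity.

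Following the noise conditioning of Perry et al. (2018), condition on $v$ and on the projections of the observations onto $v$. Their sample variances are $\hat s_j=1+h_j+o_P(1)$. With $u=(v^\top v')^2$ and $(n_1,n_2)=(n,T)$, the conditional mean of $\mathcal L_{v'}$ is
$$\exp\sum_{j=1}^2\frac{n_j}2\Big\{\frac{uh_j\hat s_j}{1+uh_j}-\log(1+uh_j)\Big\}.$$
At $\hat s_j=1+h_j$, the term in braces has $u$-derivative
$$\frac{h_j^2(1-u)}{(1+uh_j)^2}\le\frac{h_j^2}{1-u}.$$
So the conditional mean is at most $(1-u)^{-p\{\mathcal E(d)+o_P(1)\}/2}$, uniformly in $u$. The density of $v^\top v'$ is proportional to $(1-t^2)^{(p-3)/2}$. Since $\mathcal E(d)<1$, the integral over $v'$ is bounded w.h.p. Markov's inequality gives tightness.

*Upper bound.* Every sequence of models in $\mathcal M$ has a subsequence with constant $q$ that satisfies Assumption 2.1. By Theorem 2.1, it suffices to show that every cluster has $\Theta>1$. We may assume $\Theta<\infty$. Fix a unit vector $v$ in the cluster, and put
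$$d_0=\frac1\kappa,\qquad b_0=\frac{\alpha(\lambda-1)}{1+\alpha(\lambda-1)}\le b,\qquad \tau_0=\frac{d_0}{1-b_0}.$$
With $\tau=d/(1-b_0)$, the condition $\mathcal E(d)>1$ reads
$$(\tau-1)^2+\frac cy\,b_0^2\tau^2>\gamma\qquad\text{for }\ \tau_0\le\tau\le\frac1{1-b_0}. \tag{S.12}$$
If $\tau_0\le1-\gamma$, take $\tau=1-\gamma$. Then (S.11) gives $\Theta>1$.

Suppose that $\tau_0>1-\gamma$. Call a real number $w$ *admissible* if $w>1+\sqrt\gamma$ or $w<\min(0,1-\sqrt\gamma)$. Since $H$ is supported in $(0,1]$, an admissible $w$ has $\Gamma(w)\le\gamma/(w-1)^2<1$. Thus $\phi'(w)=1-\Gamma(w)>0$, and $z=\phi(w)$ lies outside the support of $\mu$. It also lies outside the support of $\nu_v\ll\mu$. By (2.1), $\beta_v$ has no mass near $w$. In particular, it has none above $1+\sqrt\gamma$.

The function $f(s)=1/(s-z)$ satisfies
$$\operatorname{Var}_\mu f=m'(z)-m(z)^2=\frac{\Gamma(w)}{w^2\{1-\Gamma(w)\}},\qquad \int f\,d(\nu_v-\mu)=\frac1w\int\frac{\tau}{\tau-w}\,d\beta_v .$$
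By Cauchy–Schwarz,
$$\chi^2(\nu_v\|\mu)\ge\frac{(w-1)^2-\gamma}\gamma\Big(\int\frac{\tau}{|w-\tau|}\,d\beta_v\Big)^2 . \tag{S.13}$$

Let $a=\sqrt{n/N}\,Av$. Since $\bar\Sigma-d_0I\succeq aa^\top$, we have $a^\top(\bar\Sigma-d'I)^{-1}a\le1$ for every $d'<d_0$. Pass to the limit and let $d'\uparrow d_0$. With $u=\tau/(\tau-d_0)$, this gives $\int_{\tau>0}u\,d\beta_v\le1$.

The mean of $u$ under the normalised measure is therefore at most $1/b\le1/b_0$, which is the value of $u$ at $\tau_0$. This first implies $\tau_0\le1+\sqrt\gamma$. Next,
$$\frac\tau{|w-\tau|}=\frac{d_0u}{|(w-d_0)u-w|}$$
is convex and decreasing in $u$ for $\tau\in(d_0,1+\sqrt\gamma]$. By Jensen's inequality, the integral in (S.13) is at least $b_0\tau_0/|w-\tau_0|$.

If $\tau_0=1+\sqrt\gamma$, letting $w\downarrow\tau_0$ contradicts $\Theta<\infty$. Otherwise take the admissible point $w=1+\gamma/(\tau_0-1)$, or let $w\to\infty$ if $\tau_0=1$. Then (S.10), (S.13) and (S.12) give
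$$\Theta\ge\frac cy\cdot\frac{b_0^2\tau_0^2}{\gamma-(\tau_0-1)^2}>1 .$$
This completes the proof. ∎
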